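# HOW LONG MUST THE WATCHDOG BE? UNIFORM LOCAL CONVERGENCE OF A NONMONOTONE FILTER SQP METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould, Loh, and Robinson [*SIAM J. Optim.*, 25 (2015), pp. 1885–1911] proved that their filter method converges superlinearly under strict complementarity, provided that its watchdog tolerates at least one failure. We ask how many failures must be tolerated for fast convergence to hold uniformly near a change of active set. We assume linear independence, strong second-order sufficiency, a Lipschitz Hessian, and a sufficiently large penalty parameter, and we allow $d$ constraints to be arbitrarily close to degenerate. The answer depends on the factor $\kappa$ within which the convex model matches the reduced Hessian. If $\kappa<2$, a watchdog whose length is a sufficiently large multiple of $1+d$ never backtracks near the solution, and accuracy $\epsilon$ is reached in $\log_2\log_2(1/\epsilon)+O(1+d)$ iterations, however small the multipliers and slacks are. For every $\kappa>1$, a watchdog shorter than $d$ can need $\Omega(\log(1/\epsilon))$ iterations. If $\kappa>2$, this can happen for a watchdog of any length, already with $d=2$. For the penalty version of the method, a small change to the acceptance test gives the uniform bound with length one and no restriction on $\kappa$.

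**Key words.** filter, watchdog, sequential quadratic programming, active-set identification, strict complementarity, warm start

**AMS subject classifications.** 49M15, 65K05, 90C30, 90C55

## 1. Introduction

We study the local behavior of sequential quadratic programming (SQP) methods for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)\ge0,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and possibly nonconvex. These methods are often chosen because they can be warm-started along a family of related problems. In such a family the active set changes, and near each change some multiplier or slack is arbitrarily small. This does not harm the classical exact-Hessian method, whose quadratic convergence is uniform under perturbations of a strongly regular solution [7, 19]. Its subproblems, however, are nonconvex. Two-phase methods [11, 13, 14] avoid them: a convex *predictor* subproblem estimates the active set, and an exact-Hessian *accelerator* step is computed on that set.

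Gould, Loh, and Robinson [12] combine these steps with a filter and a watchdog [4]. Their method, FiSQO, follows full accelerator steps through at most $M:=$ *max_fails* failures before it returns to the last accepted point. They compare it with PenSQO, which accepts steps by the penalty function alone. For a fixed strictly complementary problem, their local theorem [12, Theorem 4.7] holds for every $M\ge1$ and every bounded, uniformly convex predictor model. It therefore gives no reason to prefer a longer watchdog or a better model.

We show that both choices matter once the iteration count is required to be uniform. Let $d$ be the number of constraints allowed to be nearly degenerate, and suppose that the model Hessian is within a factor $\kappa$ of the true one on the null space of the strongly active constraints. Under the regularity assumptions of section 3, the following bounds hold for both FiSQO and PenSQO, started near the solution.

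| Model accuracy | Watchdog length | Worst-case iterations to accuracy $\epsilon$ |
|---|---|---|
| $\kappa<2$ | $M\ge K(1+d)$ | at most $\log_2\log_2(1/\epsilon)+K(1+d)$ |
| $\kappa>1$ | $M<d$ | $\Omega((M+1)\log(1/\epsilon))$ |
| $\kappa>2$ | any $M$ | $\Omega((M+1)\log(1/\epsilon))$, with $d=2$ |

The constant $K$ and the radius of convergence do not depend on $n$, $m$, $d$, or the small multipliers and slacks. We recall the method in section 2 and derive uniform estimates in section 3. Section 4 proves the first row. It also proves the same bound for a modification of PenSQO that has $M=1$ and needs no condition on $\kappa$. Section 5 proves the other two rows and shows that neither term of the upper bound can be dropped.

We next describe the closest earlier work. The analyses of two-phase methods in [12, 13, 14], and of Newton acceleration of proximal gradient steps in [1], assume nondegeneracy. Strict complementarity can be avoided by estimating the active set [8, 9], but those results are asymptotic for a fixed problem. Nonasymptotic identification bounds depend on a margin. The bound of Nutini, Schmidt, and Hare [16] grows with the logarithm of its inverse, and the recent theory for degenerate problems in [6] involves an identification radius and yields linear rates. We know of no earlier margin-free bound of double-logarithmic order for a two-phase method on nonlinear problems, and of no earlier result relating the watchdog length to $d$.

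Several of our tools have precedents. Lemma 4.1 is a relative of the "norm less than $1/3$" condition for Newton's method on absolute value equations [2]; see [18] for bounds linear in the dimension in that setting. Charging slow iterations to individual constraints is an idea from strongly polynomial analyses [21, 23]. Undamped active-set iterations are known to cycle [3, 5] and to have iteration counts that grow with the problem size [17]. Testing a point only after a convex step has been taken from it recalls second-order corrections [10] and forward-backward line searches [20].

**1.1. Notation and preliminaries.** Unmarked norms are Euclidean. We write $g=\nabla f$, $J$ for the Jacobian of $c$, $L(x,y)=f(x)-y^Tc(x)$, and $H(x,y)=\nabla^2_{xx}L(x,y)$. An index set used as a subscript selects components or rows. With $[t]^-=\max\{-t,0\}$, the violation and the penalty function are

$$v(x)=\|[c(x)]^-\|_1,\qquad \phi(x)=f(x)+\sigma v(x).$$

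Stars denote values at a KKT pair $(x^*,y^*)$. At a current point $x$ we omit arguments and set

$$e=x-x^*,\qquad \ell(t)=c+Jt,\qquad G(x)=\phi(x)-f^*.$$

## 2. The nonmonotone filter method

We describe [12, Algorithm 1] in the form that it takes in all situations considered below. Its parameters $\beta,\gamma,\gamma_v,\gamma_f,\gamma_\phi,\eta_\sigma,\xi\in(0,1)$ and $0<\delta_{\min}\le\delta_a$ are arbitrary but fixed, and termination tests are exact.

**2.1. Search direction computation.** Given $B=B_k\succ0$, the predictor step $s$ solves

$$\text{minimize}\quad g^Ts+\tfrac12s^TBs\quad\text{subject to}\quad \ell(s)\ge0.\tag{2.1}$$

Let $y$ be its multiplier, $\mathcal A=\{i:\ell_i(s)=0\}$, $H=H(x,y)$, and

$$q^f(t)=f+g^Tt+\tfrac12t^THt,\qquad q^\phi(t)=q^f(t)+\sigma\|[\ell(t)]^-\|_1.$$

The accelerator step is $s^a=s+w$, where $w$ minimizes $q^f(s+w)$ subject to $J_{\mathcal A}w=0$ and $\|w\|\le\delta_a$. We call $x+s$ the predictor point and $a(x)=x+s^a$ the accelerator point. The predicted decreases are $\Delta\ell^f=-g^Ts$, $\Delta\ell^\phi=\Delta\ell^f+\sigma v$, and

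$$\rho^\bullet=\min\Big\{\Delta\ell^\bullet,\ \max_{0\le\alpha\le1}\big(q^\bullet(0)-q^\bullet(\alpha s)\big)\Big\},\qquad \bullet\in\{f,\phi\}.$$

The full method also has a steering step and two rules for increasing $\sigma$. These have no effect when (2.1) is solvable with

$$\|s\|_\infty\le\delta_{\min}\quad\text{and}\quad\|y\|_\infty\le(1-\eta_\sigma)\sigma.\tag{2.2}$$

Indeed, the steering problem then attains zero linearized violation, so the search direction is $s$ itself and the test [12, (2.23)] is not triggered. The optimality conditions of (2.1) give

$$\Delta\ell^\phi=s^TBs+y^Tc+\sigma v\ge s^TBs+\eta_\sigma\sigma v,\tag{2.3}$$

so [12, (2.8)] also leaves $\sigma$ unchanged. We shall verify (2.2) wherever we use this description. Thus $\sigma=\sigma_0$ throughout, and the method stops only if $s=0$.

**2.2. Step acceptance.** The filter is initially empty. A point $z$ is acceptable to an entry $(v_i,f_i)$ if

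$$v(z)\le\max\{\hat v_i,\beta v_i\}\quad\text{or}\quad f(z)\le f_i-\gamma\min\{\hat v_i,\beta v_i\},\tag{2.4}$$

where $\hat v_i\in[0,v_i]$ is stored with the entry. Its value will not matter. Let $x$ be the last successful iterate, and evaluate all predicted decreases at $x$. A trial point $z$ with step length $\alpha$ gives

- a *v-pair* if $\Delta\ell^f<\gamma_vv(x)$ and $z$ is acceptable to the filter and to $(v(x),f(x))$;
- an *o-pair* if $\Delta\ell^f\ge\gamma_vv(x)$, $z$ is acceptable to the filter, and $f(z)\le f(x)-\gamma_f\alpha\rho^f$;
- a *p-pair* if $\phi(z)\le\phi(x)-\gamma_\phi\alpha\rho^\phi$;
- a *b-pair* if it gives a p-pair and $v(z)<v(x)$.

FiSQO starts in filter mode, where it accepts v-, o-, and b-pairs, checked in that order. A v- or b-pair adds $(v(x),f(x))$ to the filter, and a b-pair starts penalty mode. Penalty mode accepts p-pairs and ends when an accepted point is acceptable to the filter. PenSQO is always in penalty mode.

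A *cycle* leads from one successful iterate $x$ to the next. If $M\ge1$, the points $a^0=a(x)$, $a^1=a(a^0),\dots,a^M$ are tested with $\alpha=1$, one per iteration, until one is accepted. If none is, or if $M=0$, the method *backtracks*. For $\alpha=1,\xi,\xi^2,\dots$ it tests $x+\alpha s^a$ and then $x+\alpha s$, applying the b-pair test only to the latter.

**2.3. A modified acceptance test.** We shall also analyze the following variant of PenSQO with $M=1$. An accelerator step that violates the linearized constraints may open the watchdog phase but may not close it.

> **Algorithm 2** (one cycle, from the successful iterate $x$).
>
> 1. Compute $a=a(x)$. If $\ell(s^a)\ge0$ and $a$ gives a p-pair with $\alpha=1$, accept $a$.
> 2. Otherwise, compute both steps at $a$. Let $z$ be the accelerator point of $a$ if it satisfies the constraints linearized at $a$, and the predictor point of $a$ if not. If $z$ gives a p-pair with $\alpha=1$, accept $z$.
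> 3. Otherwise, backtrack from $x$ as in PenSQO.

The predictor point in step 2 is already available in [12, Algorithm 1], but is never tested there.

## 3. Uniform estimates

Fix $0<\lambda\le1\le\Lambda$.

*Assumption* 3.1. The pair $(x^*,y^*)$ is a KKT pair, and the constraints are partitioned into sets $\mathcal P,\mathcal D,\mathcal N$, with $d=|\mathcal D|$, such that

(i) $y_i^*\ge\lambda$ for $i\in\mathcal P$, and $c_i^*\ge\lambda$ for $i\in\mathcal N$;

(ii) $\|(J^*_{\mathcal P\cup\mathcal D})^Tu\|\ge\lambda\|u\|$ for all $u$;

(iii) $u^TH^*u\ge\lambda\|u\|^2$ for all $u\in Z:=\ker J^*_{\mathcal P}$;

(iv) for $\|x-x^*\|\le\lambda$, the functions $f$ and $c$ are twice continuously differentiable, $\|J(x)\|\le\Lambda$, $\|H(x,y^*)\|\le\Lambda$, $H(\cdot,y^*)$ is $\Lambda$-Lipschitz, and $\sum_i|u^T\nabla^2c_i(x)t|\le\Lambda\|u\|\|t\|$ for all $u,t$.

*Assumption* 3.2. We have $\lambda I\preceq B_k\preceq\Lambda I$ for all $k$, $\delta_{\min}\ge\lambda$, $\sigma_0\le\Lambda$, and $\|y^*\|_\infty+\lambda\le(1-\eta_\sigma)\sigma_0$.

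The last inequality plays the role of [12, Assumption 4.2]. Nothing is assumed about the *margins*

$$\mu_i=y_i^*+c_i^*,\qquad i\in\mathcal D,$$

which may be zero or arbitrarily small. For example, consider a smooth parametric family, one member of which has a solution satisfying linear independence and strong second-order sufficiency. The KKT pair depends continuously on the parameter [19]. Hence all nearby members satisfy Assumption 3.1 with the same $\lambda$ and $\Lambda$, where $\mathcal D$ is the weakly active set of the reference member.

In sections 3 and 4, a *constant* depends only on $\lambda$, $\Lambda$, and the algorithmic parameters in $(0,1)$, and in section 4.1 also on $\kappa$. This applies to the generic constant $C$, to $O(\cdot)$, and to the radius implicit in "near $x^*$."

Taylor's theorem gives

$$\begin{gathered}\|c(x+t)-\ell(t)\|_1\le\tfrac12\Lambda\|t\|^2,\qquad \ell(t)=c^*+J(e+t)+O(\|e\|^2),\qquad J=J^*+O(\|e\|),\\ g-J^Ty^*=H^*e+O(\|e\|^2),\qquad L(x,y^*)=f^*+\tfrac12e^TH^*e+O(\|e\|^3).\end{gathered}\tag{3.1}$$

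Splitting $u$ along $Z$ and $Z^\perp$ and using (ii) and (iii) gives

$$u^TH^*u\ge\tfrac12\lambda\|u\|^2-C\|J^*_{\mathcal P}u\|^2\quad\text{for all }u.\tag{3.2}$$

We first estimate the predictor step.

**Lemma 3.1.** *Let Assumptions 3.1 and 3.2 hold. For $x$ near $x^*$, problem (2.1) is solvable, (2.2) holds, $\mathcal P\subseteq\mathcal A\subseteq\mathcal P\cup\mathcal D$, and*

$$\|s\|+\|y-y^*\|\le C\|e\|,\qquad\|e\|\le C\|s\|,\tag{3.3}$$

$$(Bs+H^*e)^T(e+s)\le C\|e\|^3.\tag{3.4}$$

*Proof.* First omit the constraints in $\mathcal N$ from (2.1) and set $y_{\mathcal N}=0$. The remaining rows of $J$ are independent, with smallest singular value at least $\lambda/2$, so the relaxed problem has a unique primal-dual solution. Stationarity gives

$$J^T(y-y^*)=Bs+H^*e+O(\|e\|^2),$$

whence $\|y-y^*\|\le C(\|s\|+\|e\|)$. Complementarity gives

$$(y-y^*)^T(\ell(s)-c^*)=-y^Tc^*-y^{*T}\ell(s)\le0.$$

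By (3.1), it follows that $(J^T(y-y^*))^T(e+s)\le C\|y-y^*\|\|e\|^2$. Therefore $\lambda\|s\|^2\le C\|e\|(\|s\|+\|e\|)$. This proves the first part of (3.3), and then (3.4).

Near $x^*$ we now have $\ell_{\mathcal N}(s)>0$, $y_{\mathcal P}>0$, and (2.2). So $(s,y)$ is the unique primal-dual solution of (2.1), and the inclusions for $\mathcal A$ hold.

Finally, let $u=e+s$. Since $\ell_{\mathcal P}(s)=c^*_{\mathcal P}=0$, we have $J^*_{\mathcal P}u=O(\|e\|^2)$. Substituting $Bs+H^*e=H^*u+(B-H^*)s$ in (3.4) and using (3.2) gives $\|u\|^2\le C\|s\|\|u\|+C\|e\|^3$. Thus $\|e\|\le\|u\|+\|s\|\le C\|s\|+C\|e\|^{3/2}$, which completes (3.3). ∎

The predictor may misclassify constraints, but only those whose margins are at most of the order of the error. To quantify this, define

$$E(t)=\Big(\sum_{i\in\mathcal D:\ \mu_i\le t}\mu_i^2\Big)^{1/2}.$$

**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold. For $x$ near $x^*$, the bound $\|w\|\le\delta_a$ is inactive, and $e^+=a(x)-x^*$ satisfies*

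$$\|e^+\|\le C\|e\|,\qquad\|e^+\|\le C\big(\|e\|^2+E(C\|e\|)\big),\qquad\|J^*_{\mathcal P}e^+\|\le C\|e\|^2.$$

*Proof.* By (3.3), $H=H^*+O(\|e\|)$. Since $\mathcal P\subseteq\mathcal A$, inequality (3.2) shows that $H\succeq\frac14\lambda I$ on $\ker J_{\mathcal A}$. Hence the KKT matrix formed from $H$ and $J_{\mathcal A}$ has an inverse of norm at most $C$. Ignore the bound on $w$ for the moment, and let $y^a$ be the accelerator multiplier. By (3.1), the optimality conditions read

$$He^+-J_{\mathcal A}^T(y^a-y^*_{\mathcal A})=-J_{\mathcal A^c}^Ty^*_{\mathcal A^c}+O(\|e\|^2),\qquad J_{\mathcal A}e^+=-c^*_{\mathcal A}+O(\|e\|^2).$$

Consequently,

$$\|e^+\|\le C\big(\|e\|^2+\|y^*_{\mathcal A^c}\|+\|c^*_{\mathcal A}\|\big).$$

Moreover, $\|y^*_{\mathcal A^c}\|\le\|y-y^*\|\le C\|e\|$ and $\|c^*_{\mathcal A}\|\le\|\ell(s)-c^*\|\le C\|e\|$. Each nonzero component of these two vectors is a margin $\mu_i$ with $i\in\mathcal D$, and it is at most $C\|e\|$. This proves the first two bounds and shows that $\|w\|<\delta_a$. The third follows from the rows of the second equation that belong to $\mathcal P$. ∎

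For the acceptance tests we use $\psi(t)=y^{*T}t+\sigma\|[t]^-\|_1$. This function is $\sigma$-Lipschitz in the $\ell_1$-norm, and

$$\psi(t)\ge\lambda\|t_{\mathcal P}\|_1,\qquad\phi(x)=L(x,y^*)+\psi(c(x)).\tag{3.5}$$

**Lemma 3.3.** *Let Assumptions 3.1 and 3.2 hold. For $x$ near $x^*$,*

$$G(x)\ge\tfrac18\lambda\|e\|^2\quad\text{and}\quad\max\{\rho^f,\rho^\phi\}\le G(x)+C\|e\|^3.$$

*Proof.* Let $t=\alpha s$ with $\alpha\in[0,1]$, and let $u=e+t$. Then

$$\begin{aligned}q^\phi(t)&=L(x,y^*)+(g-J^Ty^*)^Tt+\tfrac12t^THt+\psi(\ell(t))\\&=f^*+\tfrac12u^TH^*u+\psi(\ell(t))+O(\|e\|^3).\end{aligned}$$

We have $J^*_{\mathcal P}u=\ell_{\mathcal P}(t)+O(\|e\|^2)$ and $\ell_{\mathcal P}(t)=O(\|e\|)$. Near $x^*$, the term $\psi(\ell(t))$ therefore absorbs the negative term in (3.2), up to $O(\|e\|^4)$. Hence

$$q^\phi(t)\ge f^*+\tfrac14\lambda\|u\|^2-C\|e\|^3.$$

Taking $\alpha=0$ gives the first claim, and arbitrary $\alpha$ gives the bound on $\rho^\phi$. Since $\|[\ell(\alpha s)]^-\|_1\le(1-\alpha)v$, we have $q^f(0)-q^f(t)\le q^\phi(0)-q^\phi(t)$, which bounds $\rho^f$. ∎

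The last lemma of this section shows that each nearly degenerate constraint can delay Newton's method by only a bounded number of steps.

**Lemma 3.4.** *Let $K\ge1$ and $q\in(0,1)$. Suppose that a nonnegative sequence satisfies $4K^3\varepsilon_0\le1$ and*

$$\varepsilon_l\le Kq^{l-j}\varepsilon_j\quad(l\ge j),\qquad\varepsilon_{j+1}\le K\big(\varepsilon_j^2+E(K\varepsilon_j)\big).\tag{3.6}$$

*Call $j$ fast if $\varepsilon_{j+1}\le2K\varepsilon_j^2$, and slow otherwise. There is an integer $K'$, depending only on $K$ and $q$, such that at most $K'd$ indices are slow. For $\epsilon\in(0,\frac12]$, at most $\log_2\log_2(1/\epsilon)+K'd+1$ indices have $\varepsilon_j>\epsilon$.*

*Proof.* A slow index has $0<\varepsilon_{j+1}\le2KE(K\varepsilon_j)$, and so

$$1\le\sum_{i\in\mathcal D:\ 0<\mu_i\le K\varepsilon_j}\min\{1,\ 4K^2\mu_i^2/\varepsilon_{j+1}^2\}.$$

Sum this over the slow indices. For a constraint $i$ that occurs in the sum, let $l$ be the last index with $\mu_i\le K\varepsilon_l$. Only indices $j\le l$ involve $i$, and for $j<l$ we have $\mu_i\le K^2q^{l-j-1}\varepsilon_{j+1}$. The total contribution of $i$ is thus at most

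$$K':=\Big\lceil1+\sum_{p\ge0}\min\{1,4K^6q^{2p}\}\Big\rceil.$$

This proves the first claim.

Next, $2K^2\varepsilon_j\le\frac12$ for all $j$. If $j$ is fast and $l>j$, then $2K^2\varepsilon_l\le(2K^2\varepsilon_j)^2$. An index preceded by $p$ fast indices therefore has $\varepsilon_j\le2^{-2^p}$. So at most $\log_2\log_2(1/\epsilon)+1$ fast indices have $\varepsilon_j>\epsilon$. ∎

By (3.3), a run that stops near $x^*$ stops at $x^*$. We then continue its sequence of errors by zeros.

## 4. Local convergence

Lemma 3.2 supplies the second condition in (3.6). We obtain the first from the accuracy of the model in section 4.1, and from the modified acceptance test in section 4.2.

**4.1. The original method with a long watchdog.** Model accuracy is measured as follows.

*Assumption* 4.1. For some $\kappa\ge1$, all $k$, and all $u\in Z$, we have $\kappa^{-1}u^TH^*u\le u^TB_ku\le\kappa\,u^TH^*u$.

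**Lemma 4.1.** *Let Assumptions 3.1, 3.2, and 4.1 hold with $\kappa<2$. There is a norm $V$, equivalent to the Euclidean norm up to constants, such that $V(a(x)-x^*)\le\frac\kappa2V(x-x^*)$ for $x$ near $x^*$.*

*Proof.* Give $Z$ the inner product $\langle t,u\rangle=t^TH^*u$ and its norm $|\cdot|$. Let $\bar B$ be the self-adjoint operator on $Z$ with $\langle\bar Bt,u\rangle=t^TBu$. Its spectrum lies in $[1/\kappa,\kappa]$. A bar over a vector denotes Euclidean projection onto $Z$. Set

$$u=e+s,\qquad r=(\bar B-I)\bar s,\qquad\nu=\|J^*_{\mathcal P}e\|+\|e\|^2,\qquad\omega=(\nu\|e\|)^{1/2}.$$

Each of $e,s,u,w$ is $O(\|e\|)$ and differs from its projection by $O(\nu)$. Since $\bar B\bar s+\bar e=\bar u+r$, inequality (3.4) becomes $\langle\bar u,\bar u+r\rangle\le C\omega^2$.

Both $g+Bs$ and $g+H(s+w)$ lie in the range of $J_{\mathcal A}^T$, and $J_{\mathcal A}w=0$. Hence $w^T(H(s+w)-Bs)=0$, which gives $\langle\bar w,\bar w-r\rangle\le C\omega^2$. Completing the squares, we find

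$$|\bar u+\tfrac12r|\le\tfrac12|r|+C\omega,\qquad|\bar w-\tfrac12r|\le\tfrac12|r|+C\omega.\tag{4.1}$$

As $e^+=u+w$, it follows that $|\bar e^+|\le|r|+C\omega$.

Next, $(\bar B+I)\bar s=2(\bar u+\frac12r)-2\bar e$. The spectral bound and (4.1) therefore give

$$|r|\le\frac{\kappa-1}{\kappa+1}\,|(\bar B+I)\bar s|\le\frac{\kappa-1}{\kappa+1}\big(|r|+2|\bar e|+C\omega\big).$$

Solving for $|r|$, we obtain

$$|\bar e^+|\le(\kappa-1)|\bar e|+C\omega.$$

Let $\theta=(2-\kappa)/4$. We have $\omega\le\tau\|e\|+\nu/\tau$ for every $\tau>0$, and $\|e\|\le C(|\bar e|+\|J^*_{\mathcal P}e\|)$. A small constant $\tau$ thus gives a constant $C_1$ with $|\bar e^+|\le(\kappa-1+\theta)|\bar e|+C_1\nu$. Define

$$V(e)=|\bar e|+(C_1/\theta)\|J^*_{\mathcal P}e\|.$$

By the last bound in Lemma 3.2, $V(e^+)\le(\kappa-1+\theta)V(e)+C\|e\|^2$. Near $x^*$ this is at most $(\kappa-1+2\theta)V(e)=\frac\kappa2V(e)$. ∎

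It remains to show that the watchdog lets this iteration run. The final case analysis below follows the pattern of [12, Theorem 4.7] and [22].

**Theorem 4.2.** *Let Assumptions 3.1, 3.2, and 4.1 hold with $\kappa<2$. There are constants $\delta>0$ and $K$ with the following property. If $\|x_0-x^*\|\le\delta$ and $M\ge K(1+d)$, then FiSQO and PenSQO never backtrack, and for every $\epsilon\in(0,\frac12]$ at most*

$$\log_2\log_2(1/\epsilon)+K(1+d)\tag{4.2}$$

*iterates lie farther than $\epsilon$ from $x^*$.*

*Proof.* Until the method first backtracks, $x_{k+1}=a(x_k)$, whether or not the trial points are accepted. If it does backtrack, extend this undamped sequence using any admissible matrix $B$. By Lemmas 3.2 and 4.1, for small $\delta$ the sequence stays near $x^*$, and $\varepsilon_k=\|x_k-x^*\|$ satisfies the hypotheses of Lemma 3.4 with $q=\kappa/2$. It therefore suffices to exclude backtracking.

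Suppose that it first occurs in the cycle starting at $x=x_R$, and let $e=x-x^*\ne0$. Among the $K'd+2$ indices starting at $R$, at least two are fast. After these indices the error is at most $C\|e\|^4$. After a further $O(1+\log(1+d))$ iterations we reach an index $k$ with

$$\sqrt{1+d}\ \varepsilon_k\le C\|e\|^4.$$

If $K$ is large enough, then $k-R\le M$, so $z=x_{k+1}$ is tested in this cycle. We show that it is accepted.

The vector $\hat\ell=c(x_k)+J(x_k)(z-x_k)$ satisfies $\hat\ell_{\mathcal P}=0$, $\hat\ell_{\mathcal N}>0$, and $\|\hat\ell_{\mathcal D}-c^*_{\mathcal D}\|_1\le C\sqrt d\,\varepsilon_k$. Hence $\|[\hat\ell]^-\|_1+|y^{*T}\hat\ell|\le C\|e\|^4$. By (3.1) and the identity $f(z)=L(z,y^*)+y^{*T}c(z)$,

$$v(z)+|f(z)-f^*|\le C\|e\|^4.\tag{4.3}$$

Let $i\le R$, and write $(v_i,f_i)=(v(x_i),f(x_i))$. Since $\|e\|\le C\varepsilon_i$, Lemma 3.3 gives $G(x_i)\ge\|e\|^2/C$. If $v(z)\le\beta v_i$, the first inequality in (2.4) holds. Otherwise $v_i\le C\|e\|^4$, and

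$$f_i-\gamma v_i-f(z)\ge G(x_i)-C\|e\|^4>0,$$

so the second holds. Thus $z$ is acceptable to the filter and to $(v(x),f(x))$.

By (4.3) and Lemma 3.3,

$$\phi(x)-\phi(z)-\gamma_\phi\rho^\phi\ge(1-\gamma_\phi)G(x)-C\|e\|^3>0.$$

So $z$ gives a p-pair, which settles penalty mode. In filter mode there are three cases.

*Case 1.* If $\Delta\ell^f<\gamma_vv(x)$, then $z$ gives a v-pair.

*Case 2.* If $v(z)<v(x)$, then $z$ gives a b-pair.

*Case 3.* If neither inequality holds, then $v(x)\le C\|e\|^4$, and

$$f(x)-f(z)-\gamma_f\rho^f\ge(1-\gamma_f)G(x)-C\|e\|^3>0.$$

Hence $z$ gives an o-pair.

In each case the cycle ends without backtracking, which is a contradiction. ∎

**4.2. The modified method.** We now drop Assumption 4.1. A misclassified constraint can contribute a first-order term to $\phi(a(x))$. The next lemma shows that this cannot happen when the step satisfies the linearized constraints.

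**Lemma 4.3.** *Let Assumptions 3.1 and 3.2 hold, and let $x$ be near $x^*$.*

(i) *If $t\in\{s,s^a\}$ and $\ell(t)\ge0$, then $G(x+t)\le C\|e\|^2$.*

(ii) *We have $\rho^\phi\ge G(x)/C$, and $x+\alpha s$ gives a p-pair whenever $0<\alpha\le1/C$.*

*Proof.* (i) By (3.1) and (3.5), $G(x+t)\le\psi(\ell(t))+C\|e\|^2$. Since $\ell(t)\ge0$, $\ell_{\mathcal A}(t)=0$, and $y_{\mathcal A^c}=0$,

$$\psi(\ell(t))=\sum_{i\notin\mathcal A}y_i^*\big(\ell_i(t)-c_i^*\big)\le\|y-y^*\|\,\|\ell(t)-c^*\|\le C\|e\|^2.$$

(ii) We have $(y-y^*)^Tc=y^Tc^*+(y-y^*)^T(c-c^*)\ge-C\|e\|^2$. Also, (2.3) and (3.3) give $\Delta\ell^\phi\ge\lambda\|s\|^2\ge\|e\|^2/C$. Therefore

$$G(x)\le y^Tc+\sigma v+C\|e\|^2\le C\Delta\ell^\phi.$$

For $\alpha\in[0,1]$, both $q^\phi(\alpha s)$ and $\phi(x+\alpha s)$ are at most

$$\phi(x)-\alpha\Delta\ell^\phi+C\alpha^2\|s\|^2\le\phi(x)-\alpha(1-C\alpha)\Delta\ell^\phi.$$

The bound on $q^\phi$ gives $\rho^\phi\ge\Delta\ell^\phi/C$, and hence the first claim. The bound on $\phi$, together with $\rho^\phi\le\Delta\ell^\phi$, gives the second. ∎

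**Theorem 4.4.** *Let Assumptions 3.1 and 3.2 hold. There are constants $\delta>0$ and $K$ such that, if $\|x_0-x^*\|\le\delta$ and $\epsilon\in(0,\frac12]$, the number of successful iterates of Algorithm 2 farther than $\epsilon$ from $x^*$ is at most (4.2). Each cycle uses at most two predictor steps, two accelerator steps, and $K$ function evaluations.*

*Proof.* Consider a cycle from a point $x$ near $x^*$ to a point $x'$, and let $a=a(x)$. All trial points lie within $C\|e\|$ of $x^*$. By Lemma 4.3(ii), the accepted step length is at least $\xi/C$. This bounds the work in the cycle and gives a constant $q\in[\frac12,1)$ with

$$G(x')\le q^2G(x).\tag{4.4}$$

We claim that

$$\|x'-x^*\|\le C\|a-x^*\|\quad\text{and}\quad G(x')\le C\|e\|^2.\tag{4.5}$$

If the cycle ends in step 1, then $x'=a$ and Lemma 4.3(i) applies. Otherwise that lemma, applied at $a$, gives $G(z)\le C\|a-x^*\|^2$. Either $x'=z$, or $z$ is rejected. In the latter case, Lemma 3.3 and (4.4) give

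$$G(z)>G(x)-\gamma_\phi\rho^\phi\ge(1-\gamma_\phi)G(x)-C\|e\|^3\ge G(x)/C\ge G(x')/C.$$

In both cases $G(x')\le C\|a-x^*\|^2$, and (4.5) follows from Lemmas 3.2 and 3.3.

Let $\varepsilon_j$ and $G_j$ be the error and the value of $G$ at the $j$th successful iterate. For $l>j$, Lemma 3.3, (4.4), and (4.5) yield

$$\varepsilon_l^2\le CG_l\le Cq^{2(l-j-1)}G_{j+1}\le Cq^{2(l-j)}\varepsilon_j^2.$$

With $j=0$ and induction on $l$, this shows that the iterates stay near $x^*$ when $\delta$ is small. It also gives the first condition in (3.6). The second follows from (4.5) and Lemma 3.2, so Lemma 3.4 completes the proof. ∎

If all margins are positive, then close enough to $x^*$ the set $\mathcal A$ is the optimal active set and $\ell(s^a)\ge0$. Algorithm 2 then coincides with PenSQO with $M=1$, so the modification costs nothing asymptotically.

## 5. Lower bounds

In our examples the accelerator points are much closer to the solution than the current iterate, but they are slightly infeasible. The watchdog discards them, and the method advances by predictor steps alone.

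**5.1. A stalling mechanism.** Consider the problem of minimizing

$$Q(x)=\tfrac12(x-\hat x)^TH(x-\hat x)\quad\text{subject to}\quad x\ge0,\ x\in\mathbb R^d.$$

Suppose that its solution is $0$, and use a fixed model matrix $B\succeq H\succ0$ with no bound on the accelerator step. We say that $(Q,B)$ is an *$M$-trap* if there are vectors $a^0$ and $p\ne0$, and a number $\theta\in(0,1)$, such that

(a) for all large $t$, the point $a^0+tp$ is feasible, its predictor point is $a^0+\theta tp$, and its accelerator point is $a^0$;

(b) the points $a^0$, $a^1=a(a^0),\dots,a^M$ are all infeasible.

Given a trap, set $\underline v=\min_{i\le M}\|[a^i]^-\|_1>0$ and $\pi=(1-\eta_\sigma)\sigma_0/2$. For $\mu>0$, consider

$$\text{minimize}\quad\mu^2Q(x/\mu)+\pi\zeta+\tfrac12\zeta^2\quad\text{subject to}\quad x\ge0,\ \zeta\ge0,\tag{5.1}$$

with $B_k=\operatorname{diag}(B,1)$ and starting point

$$x_0=\mu(a^0+\mu^{-1/3}p),\qquad\zeta_0=-\tfrac12\underline v\mu.$$

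The solution is the origin, and the starting point tends to it as $\mu\to0$.

**Lemma 5.1.** *Let $(Q,B)$ be an $M$-trap, and let $\epsilon=\frac12\mu\min\{1,\underline v/\sqrt d\}$. For all small $\mu$, both FiSQO and PenSQO perform at least*

$$\frac{(M+1)\log(1/\epsilon)}{4\log(1/\theta)}$$

*iterations on (5.1) before any iterate is within $\epsilon$ of the solution.*

*Proof.* The subproblems separate. In the variables $x$, predictor and accelerator points are those of $(Q,B)$, scaled by $\mu$. In the variable $\zeta$ both are zero, with multiplier $\pi$. At all points considered below, the steps and the other multipliers are $o(1)$ as $\mu\to0$. Thus (2.2) holds and the bound on $w$ is inactive.

Choose $\bar t$ so that (a) holds and $\|a^0+tp\|\ge1$ for $t\ge\bar t$. Let $t_j=\theta^j\mu^{-1/3}$. We show by induction that, as long as $t_j\ge\bar t$, cycle $j$ rejects all its accelerator points and ends at $(\mu(a^0+t_{j+1}p),0)$.

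The first term of the objective is $O(\mu^{4/3})$ at these successful iterates. At the starting point,

$$v_0=\tfrac12\underline v\mu,\qquad f_0=-\tfrac12\pi\underline v\mu+o(\mu)<0,\qquad\Delta\ell^f=-\tfrac12\pi\underline v\mu+o(\mu)<0.$$

The later successful iterates are feasible. Hence $\phi\le\frac12\sigma\underline v\mu$ at all of them, including the first.

Each accelerator point $(\mu a^i,0)$ has $v\ge\underline v\mu$ and $f\ge0$. It increases $\phi$, so it gives neither a p-pair nor a b-pair. It also violates both inequalities in (2.4) for the entry $(v_0,f_0)$. In the first cycle this excludes a v-pair, while $\Delta\ell^f<0$ excludes an o-pair. In later cycles it excludes both, because $(v_0,f_0)$ is then in the filter, as we now check.

After these rejections the method tests the predictor point with $\alpha=1$. Along the predictor step, $q^\phi$ coincides with $\phi$ and is a convex quadratic in $\alpha$. By (2.3) and $B_k\succeq\nabla^2f$, its left derivative at $\alpha=1$ is $-\Delta\ell^\phi+s^T\nabla^2f\,s\le0$. The actual decrease is therefore at least $\rho^\phi\ge0$, and PenSQO accepts the point.

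The predictor point is feasible, so it is acceptable to every filter entry. In the first cycle FiSQO accepts it as a v-pair and adds $(v_0,f_0)$ to the filter. In later cycles the whole step is feasible, so $\Delta\ell^f\ge0$ and $\rho^f=\rho^\phi$, and the point gives an o-pair. This completes the induction.

There are $\log(1/\mu)/(3\log(1/\theta))-O(1)$ such cycles, each with at least $M+1$ iterations. Their initial points have norm at least $\mu$, and their accelerator points have norm at least $\mu\underline v/\sqrt d$. The bound follows. ∎

**5.2. Necessity of the two conditions.** We now construct traps that show the need for both conditions in Theorem 4.2.

**Theorem 5.2.** *Fix the algorithmic parameters, an integer $M\ge0$, and $\kappa>1$. Suppose that either*

(i) *$\kappa>2$ and $d=2$, or*

(ii) *$d>M$.*

*There are $\lambda,\Lambda,c_0>0$, independent of $M$ and $d$, for which the following holds. For every sufficiently small $\epsilon$ there is a strictly convex bound-constrained quadratic program in $d+1$ variables, with a constant model matrix, that satisfies strict complementarity and Assumptions 3.1, 3.2, and 4.1. On this problem FiSQO and PenSQO need at least $c_0(M+1)\log(1/\epsilon)$ iterations to reach accuracy $\epsilon$, from a starting point whose distance to the solution tends to zero with $\epsilon$.*

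*Proof.* In (5.1), let $\mathcal P$ consist of the bound on $\zeta$, and let $\mathcal D$ consist of the other bounds. By Lemma 5.1, it suffices to find $M$-traps with $H\preceq B\preceq\kappa H$ and $\nabla Q(0)>0$, such that the spectral bounds on $H$ and a positive lower bound on $\theta$ depend only on $\kappa$.

(i) Since $\kappa>2$, we can choose $h\in[0,1)$ and $b>1$ with $1+2b/(1+h)\le\kappa$. Let

$$H=\begin{pmatrix}1&-h\\-h&1\end{pmatrix},\qquad B=H+b\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\nabla Q(x)=Hx+\begin{pmatrix}1\\1\end{pmatrix}.$$

The eigenvalues of $H^{-1}B$ are $1$ and $1+2b/(1+h)$. The minimizers of $Q$ on the lines $x_1=0$ and $x_2=0$ are $(0,-1)$ and $(-1,0)$. Take $a^0=(0,-1)$, $p=(0,1)$, and $\theta=b/(1+b)$.

At $a^0+tp$ the gradient is $(1+h-ht,\ t)$. For $t>1/\theta$, the step $s=(0,-t/(1+b))$ solves (2.1) with $\mathcal A=\{1\}$, because its multiplier is

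$$y_1=1+h+\frac{tb(1-h)}{1+b}>0.$$

This proves (a).

At $a^0$ the gradient is $(1+h,0)$. The step $s=(\frac{b-1}{b+1},1)$ solves (2.1) with $\mathcal A=\{2\}$, because $0<s_1<1$ and $y_2=1+b-(h+b)s_1>0$. Thus $a^1=(-1,0)$, and by symmetry $a^2=a^0$. So (b) holds for every $M$.

(ii) Let $S$ be the $d\times d$ matrix with ones next to the diagonal and zeros elsewhere. Choose $\eta\in(0,\frac14)$ with $(1+2\eta)/(1-3\eta)\le\kappa$, and set

$$H=(I-\eta S)^{-1},\qquad B=(1-3\eta)^{-1}I,\qquad\hat x=(-1,\tau,\dots,\tau),$$

where $\tau>0$ is chosen below. Since $\|S\|\le2$, we have $H\preceq B\preceq\kappa H$. Let $p>0$ be the Perron vector of $S$, so that $Hp=hp$ with $1\le h\le1/(1-2\eta)$. Then (a) holds with $\mathcal A=\emptyset$, $a^0=\hat x$, and $\theta=1-(1-3\eta)h\in[\eta,1)$.

For $1\le k\le d$, let $x^k$ minimize $Q$ subject to $x_1=\dots=x_k=0$, and let $y^k=\nabla Q(x^k)$. Then $x^k=\hat x+(I-\eta S)y^k$. The vector $y^k$ vanishes beyond its first $k$ components, and these solve

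$$(I-\eta S_k)\,y^k_{1:k}=(1,-\tau,\dots,-\tau),$$

where $S_k$ is the leading block of $S$. For $\tau=0$ they are positive, by the Neumann series. We may therefore fix $\tau>0$ so small that they remain positive for all $k\le d$, and that

$$x^k_{k+1}=\tau-\eta y^k_k<0\qquad(1\le k<d).$$

The components of $x^k$ beyond the $(k+1)$st equal $\tau$.

Put $x^0=\hat x$ and $y^0=0$. For $0\le k<d$, the predictor point of $x^k$ is $\max\{0,\,x^k-(1-3\eta)y^k\}$, which vanishes in exactly its first $k+1$ components. Hence $a^k=x^k$ for all $k\le d$, and $a^0,\dots,a^{d-1}$ are infeasible. As $M<d$, this proves (b). Finally, $x^d=0$ is the solution, since $\nabla Q(0)=y^d>0$. ∎

*Remark.* The implementation in [12, section 5.1] takes $B_k$ to be the spectral absolute value of the Hessian, with a small floor on the eigenvalues. This choice does not prevent stalling. In case (i), take $h=0$ and $b=2$. Add to (5.1) a variable $\zeta'\ge0$, started at zero, and the objective term

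$$\pi\zeta'+\sqrt{12}\,(x_1-x_2)\zeta'-\tfrac12\zeta'^2.$$

In the coordinates $((x_1-x_2)/\sqrt2,\ \zeta')$ the Hessian has a $2\times2$ block whose square is $25I$, and on the orthogonal complement it is the identity. Its absolute value is therefore $\operatorname{diag}(B,1,5)$. The new bound stays active with multiplier $\pi+o(1)$, so the iterates are unchanged.

**5.3. Sharpness of the upper bound.** We count step computations, each consisting of one predictor and one accelerator step. The first example uses the chain argument of [15].

**Proposition 5.3.** *Let $1<\kappa<2$. In Theorems 4.2 and 4.4, neither $d$ nor $\log\log(1/\epsilon)$ can be replaced by a quantity of smaller order.*

*Proof.* Minimize $\frac12x^T(I-\eta S)x-\tau x_1$ over $x\ge0$ in $\mathbb R^d$, with $B_k=I$ and starting point $0$. For small $\eta,\tau>0$ independent of $d$, the hypotheses hold with all bounds in $\mathcal D$. The Neumann series gives $\|x^*\|\le2\tau$ and $x_i^*\ge\tau\eta^{i-1}$.

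Suppose that $x$ vanishes beyond its first $k$ components. Then its gradient and predictor point vanish beyond their first $k+1$ components. The later indices belong to $\mathcal A$, so the accelerator point vanishes there too. Accuracy $\epsilon=\tau\eta^d$ therefore requires $d$ step computations, although $\log\log(1/\epsilon)=O(\log d)$.

For the other term, minimize $x^2/2+x^3/6$ subject to $x\ge-1$, with $B_k=\kappa$ and $d=0$. For small $x>0$, the accelerator point $x^2/(2+2x)$ and the predictor point $x-(x+x^2/2)/\kappa$ both lie in $[x^2/4,x]$. So do all backtracking points. After $k$ step computations, every point generated is thus at least $4(x_0/4)^{2^k}$. ∎

## 6. Conclusions and discussion

For a fixed nondegenerate problem, the local theory of [12] requires the watchdog to tolerate only one failure. Near a change of active set, the watchdog must also wait while the predictor resolves the nearly degenerate constraints. For each model factor $1<\kappa<2$, we showed that a length of order $d$ is necessary and sufficient for a uniform double-logarithmic bound. For $\kappa>2$ no length suffices, and on our example a longer watchdog only multiplies the wasted work. The filter does not prevent this, since one entry with a small violation can block every accelerator point.

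Algorithm 2 removes both requirements by testing a point that the original method already computes. Under our assumptions, its use of convex predictors in place of exact-Hessian quadratic programs adds only $O(1+d)$ cycles to the double-logarithmic count of Newton's method.

The results are local, and the lower bounds are asymptotic in $\epsilon$, so they do not say how often stalling occurs at practical tolerances. We have not decided the boundary case $\kappa=2$. We also do not know whether Theorem 4.4 remains true when the modified test is used in filter mode.
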